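# A direct proof of well-posedness for generalized vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deng and Xiang proved that a generalized vector equilibrium problem on a compact metric space, with a cone upper semicontinuous bifunction and a continuous compact-valued constraint mapping, is generalized well-posed under uniform perturbations of the data. It is well-posed if its solution is unique. We prove their theorem in full by two distance estimates and one chain of order inequalities. The proof works from the definitions and needs no lemma. The Hadamard, Levitin-Polyak and scalar versions follow under the same assumptions.

**MSC:** 49K40; 90C31

**Keywords:** well-posedness; generalized vector equilibrium problems; cone semicontinuity; approximate solutions

## 1 Introduction

Well-posedness has two classical meanings [1]. In Hadamard's sense, solutions are stable when the data change. In the sense of Tykhonov, and of Levitin and Polyak, approximate solutions of a fixed problem approach exact ones. Zolezzi [2] combined the two requirements for scalar optimization by considering approximate solutions of perturbed problems.

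For vector quasiequilibrium problems, well-posedness under perturbations was studied by Anh, Khanh, Van and Yao [3], and for moving cones by Anh and Hien [4]. Deng and Xiang [5] introduced a combined notion for generalized vector equilibrium problems (in short (GVEP)). It is formulated through the scalarization function of Gerth and Weidner [6] and the bounded rationality model of Anderlini and Canning [7]. Their main result [5, Theorem 4.1] says that, on a compact metric space, every problem in the class $\Lambda$ of Section 3 is generalized well-posed, and is well-posed if it has only one solution. Zhang, Huang and O'Regan [8] treated symmetric problems, also by scalarization.

The proof in [5] first establishes that the feasible set mapping is upper semicontinuous with compact values, and that a scalar gap function is jointly lower semicontinuous in the problem and the point. These steps use the subadditivity and level sets of the scalarization function, a semicontinuity lemma for its compositions, and two results on set-valued mappings. The completeness of $\Lambda$ is also proved and invoked.

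We give a proof that needs none of these results. Its outline is classical and is not claimed as new: pass to a limit point, obtain feasibility from upper semicontinuity, and approximate a test point by lower semicontinuity. This is the argument behind Berge's maximum theorem [9]. It is applied to exact solutions in part (iii) of the proof of [5, Lemma 4.1], and to exact ideal Nash equilibria with continuous finite-dimensional payoffs by Deepan, Kumam and Chaipunya [10, Lemma 3.2 and Theorem 3.8]. Those two arguments are the closest to ours, but neither treats approximate solutions.

The contribution here is to obtain the whole theorem from one pass of this argument. Semicontinuity is used only for the limit problem, so no property of a mapping on the problem space has to be established first. The perturbation error and the semicontinuity error are both bounded by multiples of one interior vector of the cone, a standard device in ordered vector spaces. The vector estimate then takes one line, exactly as it does for real-valued functions.

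## 2 Preliminaries

Throughout, $(X,d)$ is a compact metric space, $Y$ is a Banach space, and $C\subset Y$ is a closed, convex, pointed cone with a fixed element $e\in\operatorname{int}C$. Given $\varphi:X\times X\to Y$ and $G:X\rightrightarrows X$, problem (GVEP) asks for a point $x$ with

$$x\in G(x)\quad\text{and}\quad \varphi(x,y)\notin-\operatorname{int}C\quad\text{for all }y\in G(x).$$

We write $a\le b$ when $b-a\in C$. This relation is transitive and is preserved by translations. The scalarization function is

$$\xi_e(v)=\inf\{r\in\mathbb R: v\le re\}.$$

For nonempty $A,B\subset X$, put $h^0(A,B)=\sup_{a\in A}d(a,B)$. The Hausdorff distance is $h(A,B)=\max\{h^0(A,B),h^0(B,A)\}$.

**Definition 2.1** The mapping $\varphi$ is *$C$-upper semicontinuous* if, for each $(x,y)$ and each open neighborhood $V$ of $0$ in $Y$, the inclusion $\varphi(x',y')\in\varphi(x,y)+V-C$ holds for all $(x',y')$ near $(x,y)$.

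**Definition 2.2** The mapping $G$ is *upper* (respectively, *lower*) *semicontinuous* if, whenever an open set contains (respectively, meets) $G(x)$, it contains (respectively, meets) $G(x')$ for all $x'$ near $x$. It is *continuous* if it has both properties.

Let $G$ have nonempty values and let $z_n\to x$. Taking the open sets $\{z:d(z,G(x))<r\}$ in Definition 2.2 shows that upper semicontinuity gives $h^0(G(z_n),G(x))\to0$. Taking open balls about $y\in G(x)$ shows that lower semicontinuity gives $d(y,G(z_n))\to0$.

## 3 The model and the definition of well-posedness for (GVEP)

The definitions in this section are those of [5]. The problem space $\Lambda$ consists of the pairs $\lambda=(\varphi,G)$ such that

- $\varphi$ is bounded, $C$-upper semicontinuous, and zero on the diagonal;
- $G$ is continuous and has nonempty compact values;
- the solution set $E(\lambda)$ of (GVEP) is nonempty.

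It carries the metric

$$\rho(\lambda_1,\lambda_2)=\sup_{x,y\in X}\|\varphi_1(x,y)-\varphi_2(x,y)\|+\sup_{x\in X}h(G_1(x),G_2(x)).$$

The feasible set, the rationality function and the set of $\epsilon$-approximate solutions are

$$f(\lambda)=\{x\in X:x\in G(x)\},\qquad \Phi(\lambda,x)=\sup_{y\in G(x)}\{-\xi_e(\varphi(x,y))\},$$

$$E(\lambda,\epsilon)=\{x\in X: d(x,f(\lambda))\le\epsilon,\ \Phi(\lambda,x)\le\epsilon\}.$$

**Definition 3.1** Call $\{x_n\}$ an *approximating sequence* for $\lambda\in\Lambda$ if $x_n\in E(\lambda_n,\epsilon_n)$ for some $\lambda_n\to\lambda$ in $\Lambda$ and some positive $\epsilon_n\to0$.

(i) The problem $\lambda$ is *generalized well-posed* (G-wp) if every approximating sequence has a subsequence converging to a point of $E(\lambda)$.

(ii) The problem $\lambda$ is *well-posed* (wp) if $E(\lambda)$ is a singleton and every approximating sequence converges to its element.

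Allowing only $\lambda_n=\lambda$ gives the Levitin-Polyak notions GLP-wp and LP-wp. Requiring $x_n\in E(\lambda_n)$ in place of $x_n\in E(\lambda_n,\epsilon_n)$ gives the Hadamard notions GH-wp and H-wp.

## 4 Sufficient conditions for well-posedness of (GVEP)

**Theorem 4.1** ([5, Theorem 4.1]) *Let $X$, $Y$ and $C$ be as in Section 2, and let $\lambda=(\varphi,G)\in\Lambda$.*

(1) *The problem $\lambda$ is G-wp.*

(2) *If $E(\lambda)$ is a singleton, then $\lambda$ is wp.*

*Proof* Let $x_n\in E(\lambda_n,\epsilon_n)$, where $\lambda_n=(\varphi_n,G_n)$, $\rho_n:=\rho(\lambda_n,\lambda)\to0$ and $0<\epsilon_n\to0$. A sequence in a compact metric space has a cluster point, and it converges if it has only one. So both assertions follow once we show that every cluster point $x$ of $\{x_n\}$ lies in $E(\lambda)$. Passing to a subsequence, assume that $x_n\to x$.

Since $d(x_n,f(\lambda_n))\le\epsilon_n$, there are points $u_n\in G_n(u_n)$ with $u_n\to x$. By upper semicontinuity of $G$,

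$$d(u_n,G(x))\le\rho_n+h^0(G(u_n),G(x))\to0. \tag{1}$$

As $G(x)$ is closed, $x\in G(x)$.

Suppose that $\varphi(x,y)\in-\operatorname{int}C$ for some $y\in G(x)$. Then $\varphi(x,y)\le-3te$ for some $t>0$. By lower semicontinuity of $G$,

$$d(y,G_n(x_n))\le d(y,G(x_n))+\rho_n\to0, \tag{2}$$

so there are $y_n\in G_n(x_n)$ with $y_n\to y$. The set $V=te-\operatorname{int}C$ is an open neighborhood of $0$, and every element of $V$ or of $V-C$ is $\le te$. Hence uniform convergence and $C$-upper semicontinuity give, in turn, the first two inequalities in

$$\varphi_n(x_n,y_n)\le\varphi(x_n,y_n)+te\le\varphi(x,y)+2te\le-te \tag{3}$$

for all large $n$. By the definitions of $\xi_e$ and $\Phi$, this yields $t\le\Phi(\lambda_n,x_n)\le\epsilon_n$ for all large $n$, which contradicts $\epsilon_n\to0$. Thus $x\in E(\lambda)$. $\square$

The remaining well-posedness results of [5] are special cases.

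**Theorem 4.2** *Under the assumptions of Theorem 4.1, $\lambda$ is GLP-wp and GH-wp. If $E(\lambda)$ is a singleton, then $\lambda$ is LP-wp and H-wp.*

*Proof* For the Levitin-Polyak assertions, take $\lambda_n=\lambda$ in Theorem 4.1. For the Hadamard assertions, it suffices to check that $E(\lambda_n)\subset E(\lambda_n,1/n)$. Let $z\in E(\lambda_n)$, so that $z\in f(\lambda_n)$. If $\Phi(\lambda_n,z)>0$, then $\varphi_n(z,y)\in re-C\subset-\operatorname{int}C$ for some $y\in G_n(z)$ and $r<0$. This is impossible for a solution, so $\Phi(\lambda_n,z)\le0$. $\square$

**Remark 4.1** Definition 2.1 of [5] describes Levitin-Polyak sequences by different conditions, which for perturbed problems read

$$d(x_n,G_n(x_n))\le\epsilon_n,\qquad \varphi_n(x_n,y)+\epsilon_ne\notin-\operatorname{int}C\quad\text{for all }y\in G_n(x_n).$$

The same proof covers these sequences. Take $u_n=x_n$ and add $\epsilon_n$ to the bound in (1). Then (3) contradicts the second condition as soon as $\epsilon_n<t$.

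**Remark 4.2** The proof of Theorem 4.1 does not use the completeness of $Y$, the closedness or pointedness of $C$, the boundedness or diagonal values of $\varphi$, or any semicontinuity of $\varphi_n$ and $G_n$.

By contrast, its four steps use compactness and three semicontinuity assumptions, one at each step, and none of these can be omitted. Take $Y=\mathbb R$, $C=[0,+\infty[$ and $e=1$. Each example below violates only the indicated assumption.

- *Compactness of $X$:* $X=\,]0,1]$, $\varphi=0$ and $G(x)=\{x\}$.
- *Upper semicontinuity of $G$:* $X=[0,1]$, $\varphi=0$, $G(0)=\{1\}$ and $G(x)=X$ for $x>0$.
- *Lower semicontinuity of $G$:* $X=[0,1]$, $\varphi(x,y)=x-y$, $G(0)=X$ and $G(x)=\{x\}$ for $x>0$.
- *Upper semicontinuity of $\varphi$:* $X=[0,1]$, $G\equiv X$, $\varphi(0,1)=-1$ and $\varphi=0$ elsewhere.

In each case the solution set is $]0,1]$, and the exact solutions $x_n=1/n$ have no cluster point in it.

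We close with the scalar generalized equilibrium problem (GEP), which asks for $x\in G(x)$ with $\varphi(x,y)\ge0$ for all $y\in G(x)$.

**Corollary 4.1** *Let $X$ be a compact metric space. Let $\varphi:X\times X\to\mathbb R$ be bounded, upper semicontinuous and zero on the diagonal, and let $G$ be continuous with nonempty compact values. If (GEP) has a solution, then it is G-wp, GLP-wp and GH-wp. If it has exactly one solution, then it is wp, LP-wp and H-wp.*

*Proof* Apply Theorems 4.1 and 4.2 with $Y=\mathbb R$, $C=[0,+\infty[$ and $e=1$. For this cone, Definition 2.1 is ordinary upper semicontinuity. $\square$
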